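# On the role of stability under the minimal martingale measure in the risk sensitive asset management game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande studied the minimal martingale measure (MMM) in the Kuroda–Nagai factor model through a finite horizon game between an investor and a market that chooses the probability measure. We observe that every equivalent martingale measure is an equilibrium of that game. We then solve the long-run game in which the market must keep the factor stable, assuming a constant interest rate $r$ and the existence of a stabilizing linear feedback.

Let $\mu_1\ge\mu_2\ge\cdots$ be the real parts of the eigenvalues of the drift matrix, under the MMM, of the hedgeable part of the factor. If the market may use any drift that keeps the factor uniformly sub-Gaussian, the value is $r+\sum_i\mu_i^+$ plus an explicit term that vanishes when this matrix is invertible. This holds for every risk parameter $\theta>-2$, $\theta\neq0$. If only the $p$th moment must stay bounded and $\theta>0$, there is a saddle point, and the value is $r$ plus the sum of the $2p/\theta$ largest $\mu_i^+$, interpolated linearly. One strategy is optimal in all these games. For $\theta>0$ we also find the value over the sub-Gaussian models that share the given MMM.

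Finally, suppose that the factor drift matrix is stable under the physical measure. Then the optimal growth rate of the ordinary problem tends to the first of these values as $\theta\to\infty$. It is $r+O(1/\theta)$ if and only if the hedgeable part of the factor is stable under the MMM.

**Keywords:** risk sensitive asset management; minimal martingale measure; zero sum stochastic differential game; stability; Riccati equation.

## 1. Introduction

In risk sensitive asset management, a strategy $h$ with wealth $V^h$, $V^h(0)=v$, is judged by
$$J(v,h,T;\theta)=-\frac2\theta\log E\big[V^h(T)^{-\theta/2}\big],\qquad \theta>-2,\ \theta\ne0. \tag{1.1}$$
Larger $\theta$ means greater aversion to risk. Bielecki and Pliska [1] applied this criterion to a market with Gaussian factors, and Kuroda and Nagai [16] allowed prices and factors to have correlated noise. We work in the latter model.

Let $W$ be an $(n+m)$-dimensional Brownian motion under $\mathbb P$, with augmented filtration $(\mathcal F_t)$. A bond pays a continuous deterministic rate $r(t)$. The $m$ stock prices and $n$ factors satisfy
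$$dS=\operatorname{diag}(S)\{(a+AX)\,dt+\Sigma\,dW\},\qquad dX=(b+BX)\,dt+\Lambda\,dW,$$
where $X(0)$ is deterministic, the coefficients are constant and $\Sigma\Sigma'>0$. A strategy is a progressively measurable $\mathbb R^m$-valued process $h$ of wealth proportions with $\int_0^T|h|^2dt<\infty$ a.s. for every $T$. Unlike [4], we impose no Novikov condition on $h$. The optimal strategies below depend only on observed prices and factors.

Put $\alpha^{\mathbb P}=\Sigma'(\Sigma\Sigma')^{-1}(a+AX-r\mathbf 1)$ and $W^*=W+\int\alpha^{\mathbb P}dt$. The Föllmer–Schweizer minimal martingale measure $\mathbb P^*$ is the measure under which $W^*$ is a Brownian motion. We have
$$dX=(b^*+GX)\,dt+\Lambda\,dW^*,\qquad G=B-\Lambda\Sigma'(\Sigma\Sigma')^{-1}A, \tag{1.2}$$
with $b^*=b-\Lambda\Sigma'(\Sigma\Sigma')^{-1}(a-r\mathbf 1)$. The long-run theory of [16] assumes that $G$ is stable, that is, that its eigenvalues have negative real parts. As reported in [4], Fleming and Sheu [5] and Föllmer and Schweizer [6] pointed out that this appearance of the MMM was unexplained.

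Deshpande [4] approached the question through a finite horizon game, (**GI**), in which the market chooses the measure. His main result constructs a saddle point from a solution of a Riccati equation. He concludes that the equilibrium is the MMM together with the no-regret strategy $h=0$ when $\Sigma\Lambda'=0$. That Riccati equation is homogeneous and has zero terminal value, so its solution vanishes. In fact the saddle points of (**GI**) are exactly the pairs formed by $h=0$ and an equivalent martingale measure (Corollary 3.1). Thus (**GI**) detects neither the MMM nor the stability of $G$.

Both matter once the horizon is infinite and the market is required to keep the factor stable. Our main result, Theorem 4.1, solves this game. It assumes that $r$ is constant and that the market has a stabilizing linear feedback, which is so whenever $B$ is stable. Measured in excess of $r$, the values are as follows.

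* Suppose that $\theta>0$ and that the market must preserve the MMM and keep the factor uniformly sub-Gaussian. The value is given by an explicit stationary solution of Deshpande's Riccati equation, plus a term that vanishes when $G$ is invertible. The no-regret strategy is optimal if and only if $G$ has no eigenvalue with positive real part and $b^*\in\operatorname{ran}G$.
* Suppose that the market may use any drift that keeps the factor uniformly sub-Gaussian. Then $G$ is replaced by the matrix $\bar G$ that it induces on the hedgeable part of the factor. If $\mu_1\ge\mu_2\ge\cdots$ are the real parts of the eigenvalues of $\bar G$, the value is $\sum_i\mu_i^++\zeta$ for every $\theta$ in (1.1). Here $\zeta$ is explicit and vanishes when $\bar G$ is invertible.
* Suppose that this market need only keep the $p$th moment bounded, and $\theta>0$. With $d=2p/\theta$, the value is
$$\mu_1^++\dots+\mu_{\lfloor d\rfloor}^++(d-\lfloor d\rfloor)\,\mu_{\lfloor d\rfloor+1}^+ .$$

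Theorem 4.2 returns to the ordinary problem (1.1), with $B$ stable. It identifies the second value as the limit of the optimal excess growth rate as $\theta\to\infty$. It also shows that this rate is $O(1/\theta)$ exactly when $\bar G$ is stable. For stable $G$, the zero limit follows from Hata, Nagai and Sheu [7, Proposition 2.7]. Puhalskii [19] studies long-run optimality under a stability condition on the factor under $\mathbb P$ instead.

The closest earlier work on the long-run game is by Kardaras and Robertson [11]. They maximize asymptotic growth over a class containing all tight models for the traded prices, and identify the value as a generalized principal eigenvalue. Our second formula is a counterpart of that result. The papers [12], [8] and [2] fix an invariant density, and [2] shows that it matters whether the factor drift is also uncertain. These papers measure growth almost surely or in probability. Such criteria ignore the rare events that produce the dependence on $\theta$ and $p$ found here. Knispel [15] treats robust long-run power utility over a prescribed family of affine perturbations of a one-factor model.

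We use several known ideas. The Isaacs equation of Section 3 and the form of its optimizers come from [4]. The entropy inequality in Lemma 2.2 is standard, and Lleo and Runggaldier [18] apply the underlying duality to this model. Reflection of unstable eigenvalues and the associated trace formula belong to minimum energy control [17], [14]. Averaging wealth over a family of strategies follows Cover [3]. The interpolated sum above is the one in the Kaplan–Yorke dimension formula [9].

**Key Steps**

**Step 1.** We remove the part of the factor that the market can steer through untraded noise, and formulate an auxiliary game (**GII**) with a terminal charge.

**Step 2.** We solve (**GII**) and obtain all saddle points of (**GI**).

**Step 3.** We construct the strategies of both players for the long-run game (**GIII**).

**Step 4.** We solve (**GIII**) and draw the consequences for the MMM.

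## 2. Worst-case risk sensitive games with a stable market

Write $\gamma=\theta/2$, $\Pi=\Sigma'(\Sigma\Sigma')^{-1}\Sigma$ and $\Pi^\perp=I-\Pi$. The symbol $\mathcal E$ denotes the stochastic exponential.

A *model* $\mathbb Q$ is a consistent family of probability measures on the $\mathcal F_T$, $T<\infty$, each equivalent to $\mathbb P$. The MMM is understood in the same sense. By martingale representation, the density of $\mathbb Q$ relative to $\mathbb P^*$ is $\mathcal E(\int\alpha'dW^*)$ for some process $\alpha$, which we call the *drift* of $\mathbb Q$. Then $W^{\mathbb Q}=W^*-\int\alpha\,dt$ is a $\mathbb Q$-Brownian motion. The model is an equivalent local martingale measure (EMM) if and only if $\Pi\alpha=0$.

Discounted wealth per unit of initial capital is $\bar V^h=\mathcal E(\int h'\Sigma\,dW^*)$. Under $\mathbb Q$, the criterion (1.1) equals $\log v+\int_0^Tr\,dt+\tilde J_T(h,\mathbb Q)$, where
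$$\tilde J_T(h,\mathbb Q)=-\frac1\gamma\log E^{\mathbb Q}\big[\bar V^h(T)^{-\gamma}\big].$$

**Lemma 2.1.** *Let $\alpha(t,x)$ be measurable, with $|\alpha(t,x)|\le C_T(1+|x|)$ for $t\le T$. Then $\mathcal E(\int\alpha(t,X)'dW^*)$ is a $\mathbb P^*$-martingale, so $\alpha(t,X(t))$ is the drift of a model.*

*Proof.* By (1.2) and Gronwall's inequality, the integrand is a progressive functional of $W^*$ bounded by $C_T'(1+\sup_{s\le t}|W^*(s)|)$. Beneš's criterion [10, Corollary 3.5.16] says that the stochastic exponential of such an integrand is a martingale. ∎

**Lemma 2.2.** *Let $\mathbb Q,\tilde{\mathbb Q}$ be models with drifts $\alpha,\tilde\alpha$, and put $Z=\mathcal E(\int(\Pi\tilde\alpha)'dW^*)$. For every $h$, the ratio $\bar V^h/Z$ is a $\tilde{\mathbb Q}$-supermartingale. If $\theta>0$, then*
$$\tilde J_T(h,\mathbb Q)\le\frac12E^{\tilde{\mathbb Q}}\int_0^T\Big(|\Pi\tilde\alpha|^2+\frac1\gamma|\tilde\alpha-\alpha|^2\Big)dt. \tag{2.1}$$

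*Proof.* The first claim follows from $\bar V^h/Z=\mathcal E(\int(\Sigma'h-\Pi\tilde\alpha)'dW^{\tilde{\mathbb Q}})$. For (2.1), assume that the right side is finite. Jensen's inequality gives
$$E^{\tilde{\mathbb Q}}\log\bar V^h(T)\le E^{\tilde{\mathbb Q}}\log Z(T)=\tfrac12E^{\tilde{\mathbb Q}}\int_0^T|\Pi\tilde\alpha|^2dt,$$
where the left side may be $-\infty$. It also gives
$$\log E^{\mathbb Q}\bar V^h(T)^{-\gamma}\ge-\gamma E^{\tilde{\mathbb Q}}\log\bar V^h(T)-E^{\tilde{\mathbb Q}}\log\frac{d\tilde{\mathbb Q}}{d\mathbb Q}\Big|_{\mathcal F_T}.$$
The last expectation equals $\frac12E^{\tilde{\mathbb Q}}\int_0^T|\tilde\alpha-\alpha|^2dt$. ∎

Fix a subspace $\mathcal D$ with $\operatorname{ran}\Sigma'\subset\mathcal D\subset\mathbb R^{n+m}$. The market chooses from the set $\mathcal P$ of models whose drift takes values in $\mathcal D$. This set contains $\mathbb P$ and $\mathbb P^*$. Two cases are of particular interest.

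* The *unrestricted market* has $\mathcal D=\mathbb R^{n+m}$. It contains the measures $\mathbb P^{\eta,\xi}$ of [4], whose drifts are affine in $X$ with continuous deterministic coefficients.
* The *MMM-preserving market* has $\mathcal D=\operatorname{ran}\Sigma'$. Passing from a model to its MMM removes $\Pi\alpha$ from the drift. Hence $\mathcal P$ now consists of the models whose MMM is $\mathbb P^*$.

**Standing convention.** *Either $\theta>0$, or $-2<\theta<0$ and the market is unrestricted.*

**Game (GI).** *For fixed $T$, the investor maximizes $\tilde J_T(h,\mathbb Q)$ over $h$, and the market minimizes it over $\mathbb Q\in\mathcal P$.*

For the long run we use three classes of stable models, where $p>0$:
$$\begin{aligned}
\mathcal S_{\rm aff}&=\{\mathbb Q\in\mathcal P:\ \alpha=FX+f\text{ with }F,f\text{ constant and }G+\Lambda F\text{ stable}\},\\
\mathcal S&=\{\mathbb Q\in\mathcal P:\ \textstyle\sup_tE^{\mathbb Q}e^{c|X(t)|^2}<\infty\text{ for some }c>0\},\\
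\mathcal S_p&=\{\mathbb Q\in\mathcal P:\ \textstyle\sup_tE^{\mathbb Q}|X(t)|^p<\infty\}.
\end{aligned}$$
They satisfy $\mathcal S_{\rm aff}\subset\mathcal S\subset\mathcal S_p$.

**Game (GIII).** *Let $\mathcal C$ be one of these classes. The game on $\mathcal C$ has a value if*
$$\sup_h\inf_{\mathbb Q\in\mathcal C}\liminf_{T\to\infty}\frac{\tilde J_T(h,\mathbb Q)}T=\inf_{\mathbb Q\in\mathcal C}\limsup_{T\to\infty}\sup_h\frac{\tilde J_T(h,\mathbb Q)}T. \tag{2.2}$$
*A strategy attaining the supremum on the left is then optimal. Together with a model attaining the infimum on the right, it forms a saddle point.*

The inequality $\le$ in (2.2) always holds. On the right, the investor knows both the model and the horizon. The value is a growth rate in excess of the interest rate.

***Step 1.*** Put $\mathcal D_0=\Pi^\perp\mathcal D\subset\mathcal D$ and $\mathcal R=\sum_{k=0}^{n-1}G^k\Lambda\mathcal D_0$. Thus $\mathcal R$ is the $G$-invariant subspace that can be reached with controls in $\mathcal D_0$. By the pole assignment theorem [20], a controllable linear system can be stabilized by linear feedback. Hence there is a matrix $F_0$ such that
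$$\operatorname{ran}F_0\subset\mathcal D_0\quad\text{and}\quad(G+\Lambda F_0)|_{\mathcal R}\text{ is stable.} \tag{2.3}$$

Let $H$ be an $\ell\times n$ matrix with orthonormal rows and kernel $\mathcal R$. Empty matrices are allowed throughout. Set
$$Y=HX,\quad \bar G=HGH',\quad\beta=Hb^*,\quad L=H\Lambda,\quad K=L(\Pi+\gamma\Pi^\perp)L'.$$
Then $HG=\bar GH$, and
$$dY=(\beta+\bar GY)\,dt+L\,dW^*,\qquad L\Pi^\perp\mathcal D=\{0\}. \tag{2.4}$$

In the MMM-preserving market we take $H=I$, so that $Y=X$ and $\bar G=G$. In the unrestricted market $L\Pi^\perp=0$ and $K=LL'$. There $Y$ is driven by traded noise alone, and we call it the *hedgeable part* of the factor. In every case the standing convention gives $cLL'\le K\le CLL'$ for some $c,C>0$.

**Game (GII).** *Let $\psi(y)=\frac12y'Ny+z'y$, with $N$ symmetric and nonnegative and $z\in\ker\bar G'$. The players act as in (**GI**), with payoff*
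$$-\frac1\gamma\log E^{\mathbb Q}\Big[\big(\bar V^h(T)e^{\psi(Y(T))}\big)^{-\gamma}\Big].$$

The quadratic term charges the market for a large terminal factor. The choice $\psi=0$ gives (**GI**).

## 3. An HJBI equation for game GII

***Step 2.*** The Hamiltonian of (**GII**) is affine in $\alpha$. As in [4], this leads to the choice $\Sigma'h=-\Pi L'Du$ and to the equation
$$\partial_tu+\mathcal Au=0,\qquad u(T,\cdot)=\psi, \tag{3.1}$$
where
$$\mathcal Au=(\beta+\bar Gy)'Du+\tfrac12\operatorname{tr}(LL'D^2u)-\tfrac12Du'KDu.$$
For $\tau=T-t$, define
$$\Gamma_\tau=\int_0^\tau e^{s\bar G}Ke^{s\bar G'}ds,\qquad N_\tau=N(I+\Gamma_\tau N)^{-1},\qquad P(\tau)=e^{\tau\bar G'}N_\tau e^{\tau\bar G},$$
$$f(t,y)=e^{\tau\bar G}y+\int_t^Te^{(T-s)\bar G}(\beta(s)-Kz)\,ds.$$
The matrix $N_\tau$ is symmetric and nonnegative.

**Proposition 3.1.** *Equation (3.1) has the solution*
$$u(t,y)=z'y+\int_t^T\big(z'\beta-\tfrac12z'Kz\big)ds+\tfrac12f'N_\tau f+\tfrac12\int_0^\tau\operatorname{tr}(LL'P(s))\,ds. \tag{3.2}$$
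*Game (**GII**) has value $u(0,Y(0))$, and a saddle point is given by*
$$\hat h=-(\Sigma\Sigma')^{-1}\Sigma L'Du(t,Y),\qquad\hat\alpha=-\Pi L'Du(t,Y).$$
*The investor's optimal strategy is unique. Moreover, for $t\le T$,*
$$\bar V^{\hat h}(t)^{-\gamma}=M(t)\exp\{\gamma u(t,Y(t))-\gamma u(0,Y(0))\}, \tag{3.3}$$
*where $E^{\mathbb Q}M(t)\le1$ for all $\mathbb Q\in\mathcal P$. In the unrestricted market $M\equiv1$.*

*Proof.* Let $u_1$ be the sum of the last two terms of (3.2). Since $\bar G'z=0$, equation (3.1) reduces to the same equation for $u_1$, with $\beta-Kz$ in place of $\beta$ and terminal value $\frac12y'Ny$. This equation follows from
$$\partial_tf+e^{\tau\bar G}(\beta-Kz+\bar Gy)=0,\qquad\frac{dN_\tau}{d\tau}=-N_\tau e^{\tau\bar G}Ke^{\tau\bar G'}N_\tau .$$

Itô's formula gives
$$du(t,Y)=\tfrac12Du'KDu\,dt+Du'L\,dW^*,\qquad d\log\bar V^{\hat h}=-\tfrac12|\Pi L'Du|^2dt-Du'L\Pi\,dW^*.$$
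Adding these equations proves (3.3), with $M=\mathcal E(-\gamma\int Du'L\Pi^\perp dW^*)$. By (2.4), $L\Pi^\perp W^*=L\Pi^\perp W^{\mathbb Q}$ for $\mathbb Q\in\mathcal P$. Hence $M$ is a positive $\mathbb Q$-local martingale, and it is constant in the unrestricted market. Under the standing convention, $\hat h$ therefore secures at least $u(0,Y(0))$ against every $\mathbb Q\in\mathcal P$.

By Lemma 2.1 there are models $\hat{\mathbb Q}$ and $\tilde{\mathbb Q}$ with drifts $\hat\alpha$ and $\hat\alpha-\gamma\Pi^\perp L'Du$ on $[0,T]$. They satisfy $d\tilde{\mathbb Q}/d\hat{\mathbb Q}=M(T)$. By (3.3), the payoff of any $h$ against $\hat{\mathbb Q}$ is
$$u(0,Y(0))-\frac1\gamma\log E^{\tilde{\mathbb Q}}\Big[\big(\bar V^h(T)/\bar V^{\hat h}(T)\big)^{-\gamma}\Big].$$
By Lemma 2.2, $\bar V^h/\bar V^{\hat h}$ is a $\tilde{\mathbb Q}$-supermartingale starting at one. Since $\gamma>-1$, Jensen's inequality bounds the payoff by $u(0,Y(0))$. Equality forces the terminal ratio to be one. The supermartingale is then constant, so $h=\hat h$. ∎

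**Corollary 3.1.** *Game (**GI**) has value zero. A pair $(h,\mathbb Q)$ with $\mathbb Q\in\mathcal P$ is a saddle point if and only if $h=0$ and $\mathbb Q$ is an EMM on $[0,T]$.*

*Proof.* For $\psi=0$ we have $u=0$, which gives the value and the assertion about $h$. If $\mathbb Q$ is an EMM, then $E^{\mathbb Q}\bar V^h(T)\le1$, so $\tilde J_T(h,\mathbb Q)\le0$ for all $h$.

For the converse, put $\Xi(t)=\int_0^t|\Pi\alpha|^2ds$. Take $\Sigma'h=\Pi\alpha/(1+\gamma)$ until $\Xi$ reaches one, and $h=0$ afterwards. Then
$$\bar V^h(T)^{-\gamma}=\mathcal E\Big(-\gamma\int h'\Sigma\,dW^{\mathbb Q}\Big)_T\exp\Big(-\frac{\gamma\,(\Xi(T)\wedge1)}{2(1+\gamma)}\Big).$$
The first factor has mean one by Novikov's criterion. Hence $\tilde J_T(h,\mathbb Q)>0$ unless $\Xi(T)=0$ a.s. ∎

**Remark 3.1.** The same proof works in the classes of controls used in [4], since these contain $h=0$, $\mathbb P^*$ and the last test strategy. In the MMM-preserving market, $P(T-t)$ solves $\dot Q-QKQ+G'Q+QG=0$. This is the Riccati equation of [4] at the equilibrium controls, with terminal value $N$ in place of zero.

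## 4. Solving game GIII

From now on we assume:

**(A)** *The rate $r$ is constant, and $G+\Lambda F$ is stable for some matrix $F$ with $\operatorname{ran}F\subset\mathcal D$.*

The second condition says that $\mathcal S_{\rm aff}$ is not empty. If $B$ is stable, it holds with $F=\Sigma'(\Sigma\Sigma')^{-1}A$. It implies, for complex $\nu\ne0$, that
$$\bar G'\nu=\lambda\nu,\ \operatorname{Re}\lambda\ge0\quad\Longrightarrow\quad L'\nu\ne0. \tag{4.1}$$
Indeed, $H'\nu$ would otherwise be an eigenvector of $(G+\Lambda F)'$ with eigenvalue $\lambda$.

Let $\mu_1\ge\dots\ge\mu_\ell$ be the real parts of the eigenvalues of $\bar G$, counted with algebraic multiplicity. Put $\mu_i^+=0$ for $i>\ell$. We call $\bar G$ *hyperbolic* if it has no eigenvalue on the imaginary axis. Fix $\varepsilon_0>0$ such that no $\mu_i$ lies in $[-\varepsilon_0,0)$.

For $s\ge-\varepsilon_0$, let $U_s$ be a matrix with orthonormal rows whose kernel is the spectral subspace of $\bar G$ for real parts at most $s$. We use one matrix for each such subspace, so there are finitely many $U_s$. We have $U_s\bar G=G_sU_s$, where $G_s$ has those eigenvalues of $\bar G$ whose real part exceeds $s$. For $\varepsilon\ge\max(0,-s)$, put
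$$\Delta_{s,\varepsilon}=\int_0^\infty e^{-2\varepsilon t}e^{-tG_s}U_sKU_s'e^{-tG_s'}dt,\qquad P_{s,\varepsilon}=U_s'\Delta_{s,\varepsilon}^{-1}U_s.$$
We abbreviate $P_s=P_{s,0}$ for $s\ge0$, and $P^\varepsilon=P_{-\varepsilon,\varepsilon}$ for $0\le\varepsilon\le\varepsilon_0$. The next lemma is proved in the Appendix.

**Lemma 4.1.** *(a) The matrix $\Delta_{s,\varepsilon}$ is positive definite, even if the integral is taken only over $[0,1]$. The matrix $P=P_{s,\varepsilon}$ satisfies*
$$\bar G'P+P\bar G-PKP=-2\varepsilon P,\qquad\tfrac12\operatorname{tr}(KP)=\sum_{\mu_i>s}(\mu_i+\varepsilon).$$
*Also $U_s(\bar G-KP)=\tilde GU_s$ for a stable matrix $\tilde G$.*

*(b) The matrix $\bar G-KP^\varepsilon$ is stable if $\varepsilon>0$, or if $\varepsilon=0$ and $\bar G$ is hyperbolic. As $\varepsilon\downarrow0$, $\operatorname{tr}(LL'P^\varepsilon)\to\operatorname{tr}(LL'P_0)$.*

By (4.1), $K$ is positive definite on $\ker\bar G'$. Let $w$ be the maximizer of $z'\beta-\frac12z'Kz$ over $z\in\ker\bar G'$. The maximum is $\zeta=\frac12w'Kw$, and it vanishes exactly when $\beta\in\operatorname{ran}\bar G$. The candidate values are
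$$\chi=\tfrac12\operatorname{tr}(LL'P_0)+\zeta,\qquad\kappa(d)=\sum_{i\le\lfloor d\rfloor}\mu_i^++(d-\lfloor d\rfloor)\mu_{\lfloor d\rfloor+1}^+. \tag{4.2}$$
In the unrestricted market, Lemma 4.1 gives $\chi=\sum_i\mu_i^++\zeta$, which does not depend on $\theta$.

***Step 3.*** We begin with the investor. For an integer $k\ge1$, a number $\rho\ge1$ and $z\in\{0,w\}$, let $u^{k,\rho,z}$ be the function (3.2) with horizon $k$ and $N=\rho^{-2}I$. Let $\bar V^{k,\rho,z}$ be the corresponding optimal discounted wealth, held constant after time $k$.

Below, $c$ and $C$ are positive constants that do not depend on $t,T,k,\rho$ or $h$. For $\Theta>0$ and $U$ of full row rank, we use the inequality
$$\Theta^{-1}\ge U'(U\Theta U')^{-1}U. \tag{4.3}$$
It holds because $\Theta^{1/2}U'(U\Theta U')^{-1}U\Theta^{1/2}$ is an orthogonal projection.

**Lemma 4.2.** *We have*
$$u^{k,\rho,z}(t,y)\le z'y+C(1+|y|^2/\rho^2),\qquad k-1\le t\le k, \tag{4.4}$$
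$$u^{k,\rho,w}(0,Y(0))\ge\chi k-C(1+\log\rho). \tag{4.5}$$
*In the unrestricted market we also have*
$$u^{k,\rho,0}(0,Y(0))\ge\sum_i(\mu_ik-\log\rho)^+-C. \tag{4.6}$$

*Proof.* Here $N_\tau=(\rho^2I+\Gamma_\tau)^{-1}\le\rho^{-2}I$. For $\tau\le1$ we have $|f|\le C(1+|y|)$, so (4.4) follows from (3.2).

Apply (4.3) to $N_\tau$, with $U=U_0$. This gives
$$P(\tau)\ge U_0'\Big(\rho^2e^{-\tau G_0}e^{-\tau G_0'}+\int_0^\tau e^{-tG_0}U_0KU_0'e^{-tG_0'}dt\Big)^{-1}U_0\ge\frac{P_0}{1+C\rho^2e^{-c\tau}}.$$
Moreover,
$$\int_0^k\frac{d\tau}{1+C\rho^2e^{-c\tau}}\ge k-\frac1c\log(1+C\rho^2).$$
Dropping the nonnegative term $\frac12f'N_kf$ in (3.2) now proves (4.5).

If $K=LL'$, then $\operatorname{tr}(LL'P(\tau))=\frac d{d\tau}\log\det(\rho^2I+\Gamma_\tau)$. Hence
$$u^{k,\rho,0}(0,Y(0))\ge\tfrac12\log\det(I+\rho^{-2}\Gamma_k).$$
Take $s=k^{-1}\log\rho$. By Cauchy's interlacing theorem, the right side is at least
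$$\tfrac12\log\det(\rho^{-2}U_s\Gamma_kU_s')=\sum_{\mu_i>s}(\mu_ik-\log\rho)+\tfrac12\log\det\int_0^ke^{-tG_s}U_sKU_s'e^{-tG_s'}dt.$$
The last term is bounded below by Lemma 4.1(a), since $k\ge1$ and there are finitely many $U_s$. This proves (4.6). ∎

The investor keeps half of the capital in the bond and spreads the rest over all horizons and scales:
$$\bar V^\infty=\frac12+c_0\sum_{k\ge1}\sum_{j\ge0}\sum_{z\in\{0,w\}}\frac{\bar V^{k,2^j,z}}{k^2(1+j)^2}. \tag{4.7}$$
The constant $c_0$ is chosen so that $\bar V^\infty(0)=1$.

We check that this is a wealth process. Each summand is a $\mathbb P^*$-martingale by Lemma 2.1. Hence $\bar V^\infty$ is a martingale, and $\bar V^\infty=1+\int\varphi'dW^*$ for some $\varphi$. The remainders of the series are nonnegative continuous martingales whose initial values tend to zero. They therefore tend to zero uniformly in probability, and so do their quadratic variations. Thus $\varphi$ is the limit in measure of the integrands of the partial sums, and it takes values in $\operatorname{ran}\Sigma'$. Consequently $\bar V^\infty$ is the discounted wealth of
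$$h^\infty=(\Sigma\Sigma')^{-1}\Sigma\varphi/\bar V^\infty.$$
In the unrestricted market, $h^\infty$ does not depend on $\theta$.

**Lemma 4.3.** *The following estimates hold as $T\to\infty$.*

*(a) If $\theta>0$ and $\mathbb Q\in\mathcal S$, then $\tilde J_T(h^\infty,\mathbb Q)\ge\chi T-O(\sqrt T)$.*

*(b) In the unrestricted market, if $\theta<0$ and $\mathbb Q\in\mathcal S_p$, then $\tilde J_T(h^\infty,\mathbb Q)\ge\chi T-O(\log T)$.*

*(c) In the unrestricted market, if $\theta>0$ and $\mathbb Q\in\mathcal S_p$, then $\tilde J_T(h^\infty,\mathbb Q)\ge\kappa(2p/\theta)T-O(\log T)$.*

*Proof.* Let $T\ge2$ and $k=\lceil T\rceil$.

(a) Since $\mathbb Q\in\mathcal S$, we can fix $R$ so large that $\mathbb Q(|Y(T)|^2>RT)\le Ce^{-\gamma\chi T}$. On this event use $\bar V^\infty\ge\frac12$. On its complement use the summand of (4.7) with $z=w$ and $T\le4^j<4T$. By (3.3), (4.4) and (4.5),
$$\bar V^\infty(T)^{-\gamma}\le M(T)\,e^{-\gamma\chi T+C\sqrt T}$$
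there, and $E^{\mathbb Q}M(T)\le1$. Adding the two contributions proves (a).

(b) Fix $R$ such that $\mathbb Q(|Y(T)|\le R)\ge\frac12$ for all $T$. Since $M\equiv1$, the summand with $z=w$ and $j=0$ gives $\log\bar V^\infty(T)\ge\chi T-C\log T$ on this event. This suffices because $-\gamma>0$.

(c) Put $\Xi=\log(1+|Y(T)|)$. We claim that, almost surely,
$$\log\bar V^\infty(T)\ge\sum_i(\mu_i^+T-\Xi)^+-C\log T. \tag{4.8}$$
If $\Xi\ge\mu_1^+T$, this follows from $\bar V^\infty\ge\frac12$. Otherwise choose $j$ with $e^\Xi\le2^j<2e^\Xi$. Then $j\le CT$, so the summand $(k,2^j,0)$ has weight at least $cT^{-4}$. The identity (3.3), with $M\equiv1$, holds for all summands simultaneously. Together with (4.4) and (4.6), it gives (4.8).

Let $d=p/\gamma$ and $\omega_i=\min\{1,(d-i+1)^+\}$. Then $0\le\omega_i\le1$, $\sum\omega_i\le d$ and $\sum\omega_i\mu_i^+=\kappa(d)$. So the sum in (4.8) is at least $\kappa(d)T-d\,\Xi$. It follows that
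$$\bar V^\infty(T)^{-\gamma}\le T^Ce^{-\gamma\kappa(d)T}(1+|Y(T)|)^p,$$
and we take expectations. ∎

We turn to the market.

**Lemma 4.4.** *For every $\delta>0$ there is $\mathbb Q\in\mathcal S$ such that $\sup_h\tilde J_T(h,\mathbb Q)\le(\chi+\delta)T+C$ for all $T$. In the unrestricted market one may take $\mathbb Q\in\mathcal S_{\rm aff}$, and also $\delta=0$ if $\bar G$ is hyperbolic.*

*Proof.* Take $\varepsilon\in(0,\varepsilon_0]$, or $\varepsilon=0$ if $\bar G$ is hyperbolic. Put $\chi_\varepsilon=\frac12\operatorname{tr}(LL'P^\varepsilon)+\zeta$, so that $\chi_\varepsilon\to\chi_0=\chi$.

The vector $\beta-Kw$ is orthogonal to $\ker\bar G'$. Hence $\beta+\bar G\bar y=Kw$ for some $\bar y$. Define
$$\phi(y)=w'y+\tfrac12(y-\bar y)'P^\varepsilon(y-\bar y).$$
Using $\bar G'w=0$ and Lemma 4.1(a), we obtain
$$\mathcal A\phi=\chi_\varepsilon-\varepsilon(y-\bar y)'P^\varepsilon(y-\bar y)\le\chi_\varepsilon. \tag{4.9}$$
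Set
$$\bar\alpha(x)=F_0x-\Pi L'D\phi(Hx),\qquad\tilde\alpha(x)=\bar\alpha(x)-\gamma\Pi^\perp L'D\phi(Hx),$$
and let $\tilde{\mathbb Q}$ have drift $\tilde\alpha(X)$.

Under $\tilde{\mathbb Q}$, the drift matrix of $X$ leaves $\mathcal R$ invariant and is stable there by (2.3). On the quotient it induces the stable matrix $\bar G-KP^\varepsilon$. Thus $X$ is Gaussian with bounded mean and covariance. The $\tilde{\mathbb Q}$-drift of $\phi(Y)$ is $\mathcal A\phi-\frac12D\phi'KD\phi$, so (4.9) yields
$$\tfrac12E^{\tilde{\mathbb Q}}\int_0^TD\phi'KD\phi\,dt\le\chi_\varepsilon T+C. \tag{4.10}$$

*The unrestricted market.* Here $\tilde{\mathbb Q}\in\mathcal S_{\rm aff}$, and we take $\mathbb Q=\tilde{\mathbb Q}$. For $\theta>0$, (2.1) and (4.10) give $\tilde J_T\le\chi_\varepsilon T+C$.

For $\theta<0$, let $Z$ be as in Lemma 2.2. Itô's formula and (4.9) give
$$\log Z(T)=\phi(Y(0))-\phi(Y(T))+\int_0^T\mathcal A\phi\,dt\le\chi_\varepsilon T-w'Y(T)+C.$$
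With $q=-\gamma\in(0,1)$, Hölder's inequality and Lemma 2.2 imply
$$E^{\tilde{\mathbb Q}}\bar V^h(T)^q\le\big(E^{\tilde{\mathbb Q}}Z(T)^{q/(1-q)}\big)^{1-q}\le Ce^{q\chi_\varepsilon T}.$$
Again $\tilde J_T\le\chi_\varepsilon T+C$.

*General $\mathcal D$, with $\theta>0$.* The drift $\bar\alpha$ takes values in $\mathcal D$, but it need not stabilize $X$. Let $\mathbb Q$ have drift $\alpha(X)$, where $\alpha(x)=\bar\alpha(x)$ for $|x|\le R$ and $\alpha(x)=Fx$ otherwise, with $F$ from (A).

The function $\alpha(x)-Fx$ is bounded. By variation of constants, $X$ is then, under $\mathbb Q$, a stable Ornstein–Uhlenbeck process plus a uniformly bounded process. Hence $\mathbb Q\in\mathcal S$.

By (2.4), the range of $\Pi^\perp L'$ is orthogonal to $\mathcal D$. Therefore
$$|\Pi\tilde\alpha|^2+\frac1\gamma|\tilde\alpha-\alpha|^2=D\phi'KD\phi+\frac1\gamma|\bar\alpha(x)-Fx|^2\,1_{\{|x|>R\}}.$$
At $x=X(t)$, the $\tilde{\mathbb Q}$-expectation of the last term tends to zero as $R\to\infty$, uniformly in $t$. Apply (2.1) and (4.10), choosing first $\varepsilon$ small and then $R$ large. ∎

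Under a moment constraint the market has a further option. With exponentially small probability, it can stop stabilizing the factor some time before the horizon.

**Lemma 4.5.** *In the unrestricted market with $\theta>0$, there is $\hat{\mathbb Q}\in\mathcal S_p$ such that*
$$\sup_h\tilde J_T(h,\hat{\mathbb Q})\le\kappa(2p/\theta)\,T+O(\log T).$$

*Proof.* Put $d=p/\gamma$ and $s=\mu^+_{\lfloor d\rfloor+1}$. Then
$$\kappa(d)=d\,s+\sum_i(\mu_i-s)^+. \tag{4.11}$$
Since $G_0$ is invertible, there is $\tilde y$ with $U_0(\beta+\bar G\tilde y)=0$. The same equation then holds with $U_\sigma$ in place of $U_0$, for every $\sigma\ge0$.

For an integer $k\ge1$, put $\sigma(t)=sk/(k-t)$. Let $\mathbb Q_k$ have drift
$$\alpha(t)=\begin{cases}F_0X(t)-L'P_{\sigma(t)}(Y(t)-\tilde y),&t<k,\\ FX(t),&t\ge k.\end{cases}$$
A mode with real part $\mu>s$ is controlled as long as $\mu>\sigma(t)$, that is, until $t_\mu=k(1-s/\mu)$. Put $t_\mu=0$ for $\mu\le s$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb Q_k)$.

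*The payoff under $\mathbb Q_k$.* The interval $[0,k)$ splits into at most $\ell+1$ intervals on which $U_{\sigma(t)}$ is constant. On each of them, Lemma 4.1(a) shows that $U_\sigma(Y-\tilde y)$ is an Ornstein–Uhlenbeck process with a stable drift matrix, taken from a fixed finite list. Its norm does not increase at a switching time, because $\ker U_\sigma$ increases with $\sigma$. Hence
$$\|U_{\sigma(t)}(Y(t)-\tilde y)\|+\|\Pi\alpha(t)\|\le C,\qquad t<k. \tag{4.12}$$

By the Riccati equation of Lemma 4.1, the drift of $\frac12(Y-\tilde y)'P_\sigma(Y-\tilde y)$ on each interval is $\sum_{\mu_i>\sigma}\mu_i-\frac12|\Pi\alpha|^2$. The expected boundary terms are bounded by (4.12). Summing over the intervals and using (2.1) with $\tilde{\mathbb Q}=\mathbb Q=\mathbb Q_k$, we get, for $T\le k$,
$$\tilde J_T(h,\mathbb Q_k)\le\tfrac12E^{\mathbb Q_k}\int_0^k|\Pi\alpha|^2dt\le\sum_i\mu_it_{\mu_i}+C=k\sum_i(\mu_i-s)^++C. \tag{4.13}$$

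*The moments under $\mathbb Q_k$.* Let $\Phi_\mu$ be the spectral projection of $\bar G$ for the real part $\mu$. For $t<t_\mu$ it vanishes on $\ker U_{\sigma(t)}$. So (4.12) gives $\|\Phi_\mu Y(t)\|\le C$ for $t\le t_\mu$. Moreover,
$$|e^{\tau\bar G}\Phi_\mu|\le Ck^{\ell-1}e^{sk},\qquad0\le\tau\le k-t_\mu.$$
On $[0,k)$ we have
$$dY=(\beta+\bar GY+L\Pi\alpha)\,dt+L\,dW^{\mathbb Q_k}.$$
Variation of constants from time $t_\mu$, for each $\mu$, now gives $\|Y(t)\|\le Ck^\ell e^{sk}$ for $t\le k$.

The remaining component $X-H'Y\in\mathcal R$ solves a linear equation with the stable matrix in (2.3). It is forced by Brownian noise and by an affine function of $Y$ and $\Pi\alpha$, so it obeys the same bound. After time $k$, the drift matrix $G+\Lambda F$ is stable. Since $X$ is Gaussian under $\mathbb Q_k$, we conclude that
$$\sup_{t\ge0}E^{\mathbb Q_k}|X(t)|^p\le Ck^{\ell p}e^{psk}.$$

*The mixture.* Let $\pi_k$ be probability weights proportional to $k^{-2-\ell p}e^{-psk}$, and set $\hat{\mathbb Q}=\sum_k\pi_k\mathbb Q_k$. The last estimate gives $\hat{\mathbb Q}\in\mathcal S_p$. For $k=\lceil T\rceil$, the inequality $\hat{\mathbb Q}\ge\pi_k\mathbb Q_k$ implies
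$$\tilde J_T(h,\hat{\mathbb Q})\le\tilde J_T(h,\mathbb Q_k)+\frac1\gamma\log\frac1{\pi_k}.$$
The last term is $d\,sk+O(\log k)$. Now apply (4.13) and (4.11). ∎

***Step 4.*** The bounds for the two players match.

**Theorem 4.1.** *Assume (A), and let $\chi$ and $\kappa$ be given by (4.2).*

*(i) For $\theta>0$ and any $\mathcal D$, game (**GIII**) on $\mathcal S$ has value*
$$\chi=\tfrac12\operatorname{tr}(LL'P_0)+\zeta.$$

*(ii) In the unrestricted market, for every $\theta>-2$, $\theta\neq0$, the games on $\mathcal S_{\rm aff}$ and on $\mathcal S$ have value*
$$\chi=\sum_i\mu_i^++\zeta.$$
*If $\theta<0$, so has the game on $\mathcal S_p$, for every $p>0$. If $\bar G$ is hyperbolic, these games have a saddle point whose model lies in $\mathcal S_{\rm aff}$.*

*(iii) In the unrestricted market, for $\theta>0$ and $p>0$, the game on $\mathcal S_p$ has value $\kappa(2p/\theta)$ and has a saddle point.*

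*The strategy $h^\infty$ is optimal in every case. In (ii) and (iii) it depends on neither $\theta$ nor $p$.*

*Proof.* By Lemma 4.3 and the inclusions $\mathcal S_{\rm aff}\subset\mathcal S\subset\mathcal S_p$, the strategy $h^\infty$ secures the stated number against every model of the class. Lemma 4.4 in cases (i) and (ii), and Lemma 4.5 in case (iii), bound the right side of (2.2) by the same number. These two lemmas also supply the optimal models asserted in (ii) and (iii). ∎

**Corollary 4.1.** *Under (A) and the standing convention, consider (**GIII**) on $\mathcal S$.*

*(a) The no-regret strategy is optimal if and only if $\bar G$ has no eigenvalue with positive real part and $\beta\in\operatorname{ran}\bar G$.*

*(b) The pair $(0,\mathbb P^*)$ is a saddle point if and only if $G$ is stable.*

*Proof.* The no-regret strategy has payoff zero, so it is optimal exactly when $\chi=0$. The matrices $LL'$ and $K$ are comparable, and $\frac12\operatorname{tr}(KP_0)=\sum\mu_i^+$. This proves (a).

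If $G$ is stable, then $\mathbb P^*\in\mathcal S$, and Corollary 3.1 shows that $(0,\mathbb P^*)$ is a saddle point. Otherwise $G'$ has an eigenvector $\nu$ whose eigenvalue has nonnegative real part. By (A), $\Lambda'\nu\ne0$. The $\mathbb P^*$-variance of $\nu'X(t)$ is at least $t|\Lambda'\nu|^2$, so $\mathbb P^*\notin\mathcal S$. ∎

**Remark 4.1.** Let $n=m=1$, $\Sigma=(1,0)$ and $\Lambda=(\lambda_1,\lambda_2)$. Suppose that $B<0<G=B-\lambda_1A$ and $\theta>0$. In the MMM-preserving market, the value on $\mathcal S$ is
$$G\,\frac{\lambda_1^2+\lambda_2^2}{\lambda_1^2+\frac\theta2\lambda_2^2}.$$
In the unrestricted market the value is zero if $\lambda_2\ne0$, because then $\ell=0$ and some other EMM stabilizes the factor. If $\lambda_2=0$, it is $G$ on $\mathcal S$ and $G\min(1,2p/\theta)$ on $\mathcal S_p$.

**Remark 4.2.** For a proper subspace $\mathcal D$, Theorem 4.1 treats only $\theta>0$ and the class $\mathcal S$. It does not assert that the market's infimum is attained there.

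We end with the ordinary problem, in which the measure is $\mathbb P$ and there is no opponent. Its optimal growth rate is
$$g(\theta)=\limsup_{T\to\infty}\frac1T\sup_hJ(v,h,T;\theta).$$

**Theorem 4.2.** *Let $r$ be constant and $B$ stable. Let $\bar G$, $\mu_i$ and $\zeta$ be those of the unrestricted market. Then*
$$\lim_{\theta\to\infty}g(\theta)=\inf_{\theta>0}g(\theta)=r+\sum_i\mu_i^++\zeta.$$
*Moreover, $g(\theta)=r+O(1/\theta)$ as $\theta\to\infty$ if and only if $\bar G$ is stable.*

*Proof.* The constants in this proof do not depend on $\theta$. Since $\mathbb P\in\mathcal S$, Lemma 4.3(a) gives $g(\theta)\ge r+\chi$.

The model $\tilde{\mathbb Q}$ in the proof of Lemma 4.4 does not depend on $\theta$, and $E^{\tilde{\mathbb Q}}|\tilde\alpha-\alpha^{\mathbb P}|^2$ is bounded in time. Applying (2.1) with $\mathbb Q=\mathbb P$, and then (4.10), gives
$$g(\theta)\le r+\chi_\varepsilon+C_\varepsilon/\theta.$$
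Letting $\theta\to\infty$ and then $\varepsilon\downarrow0$ proves the first assertion. If $\bar G$ is stable, we may take $\varepsilon=0$, and $\chi=0$. So $g(\theta)=r+O(1/\theta)$.

Suppose now that $\bar G$ is not stable. Let $\Theta>0$ solve $B'\Theta+\Theta B=-I$, and put $\Psi(x)=\delta x'\Theta x$. Let $\mathcal L$ be the generator of $X$ under $\mathbb P$. For small $\delta>0$ there are $c_1,C_1>0$ with
$$\mathcal L\Psi+\tfrac12|\Lambda'D\Psi|^2\le C_1-c_1|x|^2.$$
The process $\mathcal E(\int D\Psi'\Lambda\,dW)$ is a supermartingale, $\Psi\ge0$ and $|Y|\le|X|$. Itô's formula therefore gives
$$E\exp\Big(c_1\int_0^T|Y|^2dt\Big)\le Ce^{C_1T}. \tag{4.14}$$

Consider the positive bounded claim $\xi_T=\exp(-\frac{c_1}\gamma\int_0^T|Y|^2dt)$. It is a functional of $\Pi W^*$. By martingale representation, some strategy has $\bar V^h(T)=\xi_T/E^*\xi_T$, where $E^*$ is expectation under $\mathbb P^*$. By (4.14),
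$$\gamma\tilde J_T(h,\mathbb P)\ge-\gamma\log E^*\xi_T-C_1T-C. \tag{4.15}$$

Put $Y^0(t)=\int_0^te^{(t-s)\bar G}L\,dW^*(s)$, and fix $\tau>0$. Adding a deterministic function to $Y^0$ cannot increase $E^*\exp(-\frac{c_1}\gamma\int_0^\tau|Y^0|^2dt)$. This case of Anderson's inequality follows by diagonalizing the covariance operator and computing one-dimensional Gaussian integrals. The Markov property then gives
$$E^*\xi_T\le\Big(E^*\exp\Big(-\frac{c_1}\gamma\int_0^\tau|Y^0|^2dt\Big)\Big)^{\lfloor T/\tau\rfloor}.$$
Insert this in (4.15), divide by $T$, and let $T\to\infty$ and then $\gamma\to\infty$. We obtain
$$\liminf_{\theta\to\infty}\frac\theta2\,(g(\theta)-r)\ge\frac{c_1}\tau\int_0^\tau\operatorname{tr}\Gamma_t\,dt-C_1.$$
By (4.1), an eigenvalue of $\bar G$ with nonnegative real part forces $\operatorname{tr}\Gamma_t\ge ct$. Letting $\tau\to\infty$ shows that $\theta(g(\theta)-r)\to\infty$. ∎

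## Appendix

*Proof of Lemma 4.1.* (a) Write $\Delta=\Delta_{s,\varepsilon}$ and $K_s=U_sKU_s'$. The integral converges because the eigenvalues of $G_s+\varepsilon I$ have positive real parts.

By analyticity, the integrals over $[0,1]$ and over $[0,\infty)$ have the same kernel, namely
$$\{\nu:\ L'U_s'e^{-tG_s'}\nu=0\text{ for all }t\}.$$
This space is $G_s'$-invariant. If it were nonzero, its complexification would contain an eigenvector $\nu$. The eigenvalue would have nonnegative real part, by the choice of $\varepsilon_0$. Then $U_s'\nu$ would contradict (4.1). So both integrals are positive definite.

The matrix $\Delta$ solves the Lyapunov equation
$$(G_s+\varepsilon I)\Delta+\Delta(G_s+\varepsilon I)'=K_s.$$
Multiplying on the left by $U_s'\Delta^{-1}$ and on the right by $\Delta^{-1}U_s$ gives the Riccati equation. Multiplying only on the right by $\Delta^{-1}$ gives $\operatorname{tr}(KP)=2\operatorname{tr}(G_s+\varepsilon I)$ and
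$$\tilde G:=G_s-K_s\Delta^{-1}=-\Delta(G_s+2\varepsilon I)'\Delta^{-1}.$$
This matrix is stable, and $U_s(\bar G-KP)=\tilde GU_s$.

(b) On the invariant subspace $\ker U_{-\varepsilon}$, the matrix $\bar G-KP^\varepsilon$ agrees with $\bar G$, which is stable there in both stated cases. On the quotient it is stable by (a).

Since $\ker U_{-\varepsilon}\subset\ker U_0$, we can write $U_0=UU_{-\varepsilon}$, where $U$ has full row rank and $UG_{-\varepsilon}=G_0U$. Then
$$U\Delta_{-\varepsilon,\varepsilon}U'=\Delta_{0,\varepsilon}\le\Delta_{0,0},$$
so (4.3) gives $P^\varepsilon\ge P_0$. Using $LL'\le CK$ and the trace formula in (a), we conclude that
$$0\le\operatorname{tr}\big(LL'(P^\varepsilon-P_0)\big)\le C\operatorname{tr}\big(K(P^\varepsilon-P_0)\big)\le2C\ell\varepsilon.\qquad∎$$

## References

[1] Bielecki, T. R. and Pliska, S. R. (1999). Risk-sensitive dynamic asset management. *Appl. Math. Optim.* **39**, 337–360.

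[2] Binkert, B., Itkin, D., Mangers Bastian, P. and Teichmann, J. Stochastic factors can matter: improving robust growth under ergodicity. arXiv:2512.24906.

[3] Cover, T. M. (1991). Universal portfolios. *Math. Finance* **1**, 1–29.

[4] Deshpande, A. (2015). On the role of Föllmer–Schweizer minimal martingale measure in risk sensitive control asset management. *J. Appl. Probab.* **52**, no. 3.

[5] Fleming, W. H. and Sheu, S. J. (2002). Risk-sensitive control and an optimal investment model II. *Ann. Appl. Probab.* **12**, 730–767.

[6] Föllmer, H. and Schweizer, M. (2010). Minimal martingale measure. In *Encyclopedia of Quantitative Finance*. Wiley.

[7] Hata, H., Nagai, H. and Sheu, S. J. (2010). Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.* **20**, 52–89.

[8] Itkin, D., Koch, B., Larsson, M. and Teichmann, J. Ergodic robust maximization of asymptotic growth with stochastic factor processes. arXiv:2211.15628.

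[9] Kaplan, J. L. and Yorke, J. A. (1979). Chaotic behavior of multidimensional difference equations. In *Lecture Notes in Math.* **730**. Springer.

[10] Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edn. Springer.

[11] Kardaras, C. and Robertson, S. (2012). Robust maximization of asymptotic growth. *Ann. Appl. Probab.* **22**, 1576–1610.

[12] Kardaras, C. and Robertson, S. Ergodic robust maximization of asymptotic growth. arXiv:1801.06425.

[13] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[14] Braslavsky, J. H., Middleton, R. H. and Freudenberg, J. S. (2007). Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control* **52**, 1391–1403.

[15] Knispel, T. (2012). Asymptotics of robust utility maximization. *Ann. Appl. Probab.* **22**, 172–212.

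[16] Kuroda, K. and Nagai, H. (2002). Risk-sensitive portfolio optimization on infinite time horizon. *Stoch. Stoch. Rep.* **73**, 309–331.

[17] Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

[18] Lleo, S. and Runggaldier, W. Risk-sensitive investment management via free energy-entropy duality. arXiv:2604.15463.

[19] Puhalskii, A. A. On long term investment optimality. arXiv:1609.00587.

[20] Wonham, W. M. (1967). On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control* **12**, 660–665.
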